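# A SHARP GLOBAL CONVERGENCE THEOREM FOR THE EXTENDED DAI-YUAN METHOD ON LOCALLY LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Sakaiwa (2005) proved that the conjugate gradient method with $\beta_{k+1}=\|g_{k+1}\|^2/\tau_{k+1}$, $\tau_{k+1}\ge d_k^Ty_k$, converges globally under the Wolfe conditions if the objective is bounded below and has a Lipschitz gradient. We study the same class for functions that are only bounded below and locally Lipschitz, using Clarke subgradients and allowing zero steps. Every bounded infinite run has an accumulation point whose distance of the subdifferential from zero obeys an explicit inequality with a best possible constant. The inequality involves a mean $\bar q$ of the relative excess of $\tau_{k+1}$ over $d_k^Ty_k$. When this excess is prescribed, $\bar q=0$ is necessary and sufficient to guarantee a stationary accumulation point of every such run. For $\tau_{k+1}=d_k^T(y_k+\mu s_k)$ with $\mu>0$, all accumulation points are stationary. If moreover the objective is Lipschitz and $\mu=\varepsilon/r$, only $O(r^{-1}\varepsilon^{-3})$ iterates of the entire run fail to be $(r,\varepsilon)$-stationary in the sense of Goldstein.

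**Keywords:** Nonlinear programming, nonsmooth optimization, conjugate gradient method, Wolfe conditions, modified secant condition, global convergence

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n. \tag{1.1}$$

For smooth $f$, with $g_k=\nabla f(x_k)$, a conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. With fixed $0<\delta<\sigma<1$, the step size is subject to the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

Dai and Yuan [5] introduced the choice $\beta_{k+1}=\|g_{k+1}\|^2/d_k^Ty_k$ (the DY method). Yabe and Sakaiwa [20] considered the class

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{\tau_{k+1}},\qquad \tau_{k+1}\ge d_k^Ty_k. \tag{1.5}$$

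Their main result ([20], Theorem 3.3) states that such a method stops at a stationary point or satisfies $\liminf\|g_k\|=0$, provided that $f$ is bounded below and $\nabla f$ is Lipschitz near the initial level set. Related theorems cover some negative values of $\beta_{k+1}$ [6], Riemannian manifolds [18] and vector optimization [14]. All of them concern smooth functions. Li, Ni and Zhang [12] treat continuously differentiable functions by truncating a different parameter so that an angle condition holds.

For nonsmooth functions, the conjugate subgradient methods of Wolfe [19] and Mifflin [16] rely on resets, and the recent method of Jauny and Kumar [8] works on the Moreau-Yosida regularization of a convex function. The closest work known to us is that of Bethke, Griewank and Walther [3]. For semismooth functions, they show that a variant of Wolfe's method can converge only to Clarke stationary points. Stationarity of all accumulation points is known for descent methods with inner loops [15]. Methods with inner loops also find one $(r,\varepsilon)$-stationary point, in the sense of Goldstein [7], within $O(r^{-1}\varepsilon^{-3})$ subgradient evaluations or line searches [10, 21].

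Here we keep (1.2)-(1.5) and assume only that $f$ is bounded below and locally Lipschitz. The vector $g_k$ is a Clarke subgradient, and $\alpha_k=0$ is permitted. Let $\gamma(x)$ and $M(x)$ be the least and the greatest norm of a subgradient at $x$. We prove that every bounded infinite run has an accumulation point $\bar x$ with

$$\gamma(\bar x)^2\le\frac{1+\sigma}{1-\sigma}\;\bar q\;\bigl(M(\bar x)^2-\gamma(\bar x)^2\bigr), \tag{1.6}$$

where $\bar q\in[0,1]$, defined in (2.2), measures how far $\tau_{k+1}$ exceeds $d_k^Ty_k$ on average.

The last factor in (1.6) vanishes for smooth $f$, and the form of our theorem for unbounded runs contains the theorem of [20]. For nonsmooth $f$ the choice of $\tau_{k+1}$ matters. Equality in (1.6) is attained for every $\bar q\in(0,1)$, and a prescribed excess guarantees stationarity exactly when $\bar q=0$. We also exhibit a member of (1.5) for which all accumulation points are stationary. For Lipschitz $f$ we bound the total number of its iterates that are not approximately stationary. No restart, inner loop or convexity is used.

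Section 2 defines the method for locally Lipschitz functions, and Section 3 proves the convergence theorem. Section 4 treats two choices of $\tau_{k+1}$ that come from modified secant conditions. Section 5 gives the examples that establish sharpness.

## 2. Extension of the Method to Locally Lipschitz Functions

**Assumption 2.1** *The function $f:\mathbf R^n\to\mathbf R$ is bounded below and locally Lipschitz.*

Let $\partial f$ be the Clarke subdifferential. We use the following facts from [4, Chapter 2].

- The set $\partial f(x)$ is nonempty, compact and convex. It equals $\{\nabla f(x)\}$ if $f$ is continuously differentiable near $x$.
- The map $\partial f$ is upper semicontinuous and bounded on bounded sets.
- We have $\max_{g\in\partial f(x)}g^Td\ge\limsup_{t\downarrow0}(f(x+td)-f(x))/t$.

A point $x$ is *stationary* if $0\in\partial f(x)$. Put $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ and $\Delta=f(x_0)-\inf f$. For $x\in\mathcal L$ and $r>0$, define

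$$\partial_rf(x)=\operatorname{conv}\bigcup\{\partial f(y)\mid y\in\mathcal L,\ \|y-x\|\le r\},\qquad \gamma_r(x)=\operatorname{dist}(0,\partial_rf(x)).$$

This set is contained in Goldstein's subdifferential [7], which omits the restriction $y\in\mathcal L$. Hence $\gamma_r(x)\le\varepsilon$ implies that $x$ is $(r,\varepsilon)$-stationary in the usual sense. Two observations will be used repeatedly.

**(F1)** If $K$ is a nonempty convex set with $\operatorname{dist}(0,K)\ge\varepsilon>0$, there is $w$ with $\|w\|\le1/\varepsilon$ and $g^Tw\ge1$ for all $g\in K$. Indeed, take $w=p/\|p\|^2$, where $p$ is the shortest vector in the closure of $K$.

**(F2)** If $z_j\in\mathcal L$, $z_j\to\bar x$ and $\gamma_{1/j}(z_j)\to0$, then $\bar x$ is stationary. Indeed, for each $e>0$ the convex set of points within distance $e$ of $\partial f(\bar x)$ contains $\partial_{1/j}f(z_j)$ for large $j$.

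**Algorithm 2.1**

*Step 0.* Choose $x_0$ and $g_0\in\partial f(x_0)$. Stop if $g_0=0$. Otherwise put $d_0=-g_0$ and $k=0$.

*Step 1.* Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$, where $x_{k+1}=x_k+\alpha_kd_k$, such that (1.3) and (1.4) hold. Stop if $g_{k+1}=0$.

*Step 2.* Choose $\tau_{k+1}\ge d_k^Ty_k$ and form $d_{k+1}$ by (1.2) and (1.5). Increase $k$ by one and return to Step 1.

We measure the choice made in Step 2 by

$$a_k=-g_k^Td_k,\qquad \eta_k=\frac{\tau_{k+1}-d_k^Ty_k}{a_k},\qquad \rho_k=\frac1{1+\eta_k},\qquad q_k=\frac{1-\rho_k}{1+\rho_k}=\frac{\eta_k}{2+\eta_k}. \tag{2.1}$$

**Lemma 2.2** *Under Assumption 2.1, Algorithm 2.1 is well defined, and $a_k>0$ until it stops.*

*Proof.* We have $a_0=\|g_0\|^2>0$. Let $a_k>0$ and put

$$\varphi(\alpha)=f(x_k+\alpha d_k)-f(x_k)+\delta\alpha a_k .$$

Since $f$ is bounded below, $\varphi$ has a minimizer $\alpha_k$ on $[0,\infty)$. The inequality $\varphi(\alpha_k)\le\varphi(0)$ is (1.3). Minimality also gives $f(x_{k+1}+td_k)-f(x_{k+1})\ge-\delta ta_k$ for $t>0$. Hence some $g_{k+1}\in\partial f(x_{k+1})$ satisfies $g_{k+1}^Td_k\ge-\delta a_k$, which implies (1.4). So Step 1 can be carried out.

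For any outcome of Step 1, we have $\tau_{k+1}\ge d_k^Ty_k\ge(1-\sigma)a_k>0$. If $g_{k+1}\ne0$, then

$$a_{k+1}=\beta_{k+1}(\tau_{k+1}-g_{k+1}^Td_k)=\beta_{k+1}a_k/\rho_k>0.\qquad\square$$

Thus $\rho_k\in(0,1]$ and $q_k\in[0,1)$, and the DY method is the case $q_k=0$. For an infinite run we define

$$\bar q=\sup_{m\ge1}\ \liminf_{k\to\infty}\ \frac1m\sum_{i=k}^{k+m-1}q_i. \tag{2.2}$$

If $q_k\to q$, then $\bar q=q$.

For continuously differentiable $f$, the value $\alpha_k=0$ violates (1.4), so Algorithm 2.1 is exactly the method of [20]. In general, a zero step replaces $g_k$ by another subgradient at the same point, like the null steps in [16, 19].

**Remark 2.3** For semismooth $f$, Step 1 can be done by finitely many bisections, as in [10, 11, 16]. Suppose that an oracle returns $g\in\partial f(x_k+\alpha d_k)$ with $g^Td_k=f'(x_k+\alpha d_k;d_k)$. Semismoothness gives $\varphi'_+(\alpha)\to\varphi'_-(\bar\alpha)$ as $\alpha\uparrow\bar\alpha$ ([10], Section 3).

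If $\alpha=0$ is not acceptable, start from an interval $[\alpha',\alpha'']$ with $\alpha'=0$ and $\varphi(\alpha'')>0$. Replace $\alpha''$ by the midpoint if (1.3) fails there, and replace $\alpha'$ by it if only (1.4) fails. Then $\varphi(\alpha')\le0<\varphi(\alpha'')$ and $\varphi'_+(\alpha')<-(\sigma-\delta)a_k$ throughout.

If this never stopped, both ends would tend to some $\bar\alpha$ with $\varphi(\bar\alpha)=0$. If $\alpha'=\bar\alpha$ eventually, then $\varphi(\alpha'')<0$ eventually. Otherwise $\varphi'_-(\bar\alpha)<0$, and $\varphi(\alpha')>0$ eventually. Both cases are impossible.

The analysis uses the normalized directions $u_k=-d_k/a_k$, whose norms already appear in [5, 20]. Put $u_{-1}=0$, $\rho_{-1}=1$ and $\lambda_k=1/a_k$. From $a_{k+1}=\beta_{k+1}a_k/\rho_k$, (1.4) and (1.3), we obtain for $k\ge0$

$$u_k=\rho_{k-1}u_{k-1}+\lambda_kg_k,\qquad g_k^Tu_k=1,\qquad g_k^Tu_{k-1}\le\sigma, \tag{2.3}$$

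$$f(x_k)-f(x_{k+1})\ge\delta\alpha_ka_k=\delta\,\frac{\|s_k\|}{\|u_k\|}. \tag{2.4}$$

## 3. Global Convergence

A run that stops has found a stationary point, so we consider infinite runs from now on.

By (2.3), $u_k$ is the projection of $\rho_{k-1}u_{k-1}$ onto the half-space $\{u\mid g_k^Tu\ge1\}$. Our first lemma adapts the Fejér inequality of the relaxation method for linear inequalities [1, 17].

**Lemma 3.1** *Let $-1\le i<k$, and let $w$ satisfy $g_j^Tw\ge1$ for $i<j\le k$. Put $E_j=\max\{\|u_j-w\|-\|w\|,0\}$. Then*

$$E_j\le\|u_j\|\le E_j+2\|w\|\quad(i\le j\le k),\qquad E_{j+1}\le\rho_jE_j\quad(i\le j<k).$$

*In particular, $\|u_k\|\le\|u_i\|+2\|w\|$.*

*Proof.* The first two inequalities follow from the triangle inequality. By (2.3),

$$\|\rho_ju_j-w\|^2=\|u_{j+1}-w\|^2+2\lambda_{j+1}(g_{j+1}^Tw-1)+\lambda_{j+1}^2\|g_{j+1}\|^2\ge\|u_{j+1}-w\|^2 .$$

Hence $\|u_{j+1}-w\|\le\rho_j\|u_j-w\|+(1-\rho_j)\|w\|$. Subtracting $\|w\|$ gives $E_{j+1}\le\rho_jE_j$. $\square$

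The second lemma uses the curvature condition and is the source of the constant in (1.6).

**Lemma 3.2** *Let $k\ge0$, $g_{k+1}^Tw\ge1$, $\|w\|\le1/\varepsilon$ and $\|g_{k+1}\|\le M$. Then $z=(1+\sigma)w$ satisfies*

$$\|u_{k+1}-z\|^2\le\|u_k-z\|^2-\frac{1-\sigma^2}{M^2}+(1+\sigma)^2\Bigl(\frac1{\varepsilon^2}-\frac1{M^2}\Bigr)q_k. \tag{3.1}$$

*Proof.* Write $g=g_{k+1}$, $b=u_{k+1}+u_k$ and $\lambda=2\lambda_{k+1}/(1+\rho_k)$. The first relation in (2.3) is equivalent to

$$u_{k+1}-u_k=\lambda g-q_kb .$$

Since $\lambda_{k+1}\|g\|^2=1-\rho_kg^Tu_k\ge1-\rho_k\sigma$, we have

$$\lambda\ge\frac{2(1-\rho_k\sigma)}{(1+\rho_k)M^2}=\frac{(1-\sigma)+(1+\sigma)q_k}{M^2}. \tag{3.2}$$

Moreover $g^Tb\le1+\sigma\le g^Tz$. Consequently

$$\begin{aligned}\|u_{k+1}-z\|^2-\|u_k-z\|^2&=(\lambda g-q_kb)^T(b-2z)\\&=\lambda g^T(b-2z)+q_k\bigl(\|z\|^2-\|b-z\|^2\bigr)\\&\le-(1+\sigma)\lambda+q_k(1+\sigma)^2/\varepsilon^2 .\end{aligned}$$

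Inserting (3.2) yields (3.1). $\square$

We shall group the iterations by path length. Let $\ell(i,k)=\sum_{j=i}^{k-1}\|s_j\|$. Given $h>0$ and $k_0$, let $k_{j+1}$ be the first index with $\ell(k_j,k_{j+1})>h$. We call $B_j=\{k_j,\dots,k_{j+1}-1\}$ a *complete $h$-block*. If $k_{j+1}$ does not exist, all indices $k\ge k_j$ form the *final $h$-block*.

Within any block we have $\ell(i,k)\le h$, so its iterates are within distance $h$ of one another. For a complete block, (2.4) gives

$$f(x_{k_j})-f(x_{k_{j+1}})\ge\frac{\delta h}{\max_{k\in B_j}\|u_k\|}. \tag{3.3}$$

**Theorem 3.3** *Under Assumption 2.1, every infinite run of Algorithm 2.1 has one of the following properties.*

(a) *For every $r>0$, $\liminf_{k\to\infty}\gamma_r(x_k)=0$.*

(b) *We have $\sum_k\|s_k\|<\infty$, the sequence $\{u_k\}$ is bounded, and $\bar x=\lim x_k$ is a nonstationary point that satisfies (1.6).*

*Proof.* Suppose that (a) fails. Then there are $r,\varepsilon>0$ and $k_0$ such that $\gamma_r(x_k)\ge\varepsilon$ for $k\ge k_0$.

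We first show that the path has finite length. Form the $r$-blocks starting from $k_0$, and suppose that all of them are complete. Let $U_j=\max_{k\in B_j}\|u_k\|$ and $U_{-1}=\|u_{k_0-1}\|$. For $k\in B_j$ we have $g_k\in\partial_rf(x_{k_j})$. Hence (F1) and Lemma 3.1 with $i=k_j-1$ give $U_j\le U_{j-1}+2/\varepsilon$. By (3.3),

$$\Delta\ge\sum_{j=0}^\infty\frac{\delta r}{U_{-1}+2(j+1)/\varepsilon}=\infty,$$

which is impossible. So there is a final block. Thus $\sum\|s_k\|<\infty$, and $x_k$ tends to some $\bar x\in\mathcal L$. Since $\partial f(\bar x)\subset\partial_rf(x_k)$ for large $k$, we have $\gamma(\bar x)\ge\varepsilon>0$.

It remains to bound $u_k$ and prove (1.6). Write $\gamma=\gamma(\bar x)$ and $M=M(\bar x)$, and fix $e\in(0,\gamma)$. Let $K$ be the convex set of points within distance $e$ of $\partial f(\bar x)$. Its elements have norms between $\gamma-e$ and $M+e$, and $g_k\in K$ for all large $k$.

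Take $w$ from (F1) for this $K$. By Lemma 3.1, $\{u_k\}$ is bounded, say $\|u_k-(1+\sigma)w\|^2\le C$. Summing (3.1) over $m$ consecutive indices, starting from a large $k$, gives

$$\frac{1-\sigma^2}{(M+e)^2}\le\frac Cm+(1+\sigma)^2\Bigl(\frac1{(\gamma-e)^2}-\frac1{(M+e)^2}\Bigr)\frac1m\sum_{i=k}^{k+m-1}q_i .$$

Take the lower limit in $k$, which allows us to replace the average by $\bar q$. Then let $m\to\infty$, and finally $e\to0$. The result is

$$\frac{1-\sigma}{M^2}\le(1+\sigma)\,\bar q\,\Bigl(\frac1{\gamma^2}-\frac1{M^2}\Bigr),$$

which is (1.6). $\square$

**Corollary 3.4** *Under Assumption 2.1, the following hold for every infinite run.*

(1) *If $\{x_k\}$ is bounded, some accumulation point satisfies (1.6).*

(2) *If $\bar q=0$, then (a) holds. If in addition $\{x_k\}$ is bounded, some accumulation point is stationary.*

(3) *If $f$ is continuously differentiable near $\mathcal L$ and $\nabla f$ is uniformly continuous on $\mathcal L$, then $\liminf\|g_k\|=0$, whatever the value of $\bar q$.*

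*Proof.* (1) In case (b) there is nothing to prove. In case (a), choose increasing indices $k_j$ with $\gamma_{1/j}(x_{k_j})\le1/j$. By (F2), any accumulation point of $\{x_{k_j}\}$ is stationary, and so satisfies (1.6).

(2) If $\bar q=0$, then (1.6) forces $\gamma(\bar x)=0$. This excludes (b), and the second claim follows from (1).

(3) Here $M(x)=\gamma(x)$ on $\mathcal L$, which again excludes (b). Given $e>0$, choose $r$ such that gradients at points of $\mathcal L$ within distance $r$ differ by at most $e$. Then $\|g_k\|\le\gamma_r(x_k)+e$, so (a) gives $\liminf\|g_k\|\le e$. $\square$

Part (3) contains Theorem 3.3(2) of [20].

## 4. Methods Based on Modified Secant Conditions

The concrete method of [20] uses

$$\tau_{k+1}=d_k^Ty_k+\frac{t_k}{\alpha_k}\max\{\theta_k,0\},\qquad\theta_k=6(f(x_k)-f(x_{k+1}))+3(g_k+g_{k+1})^Ts_k, \tag{4.1}$$

with $t_k\ge0$. We take the added term to be zero if $\alpha_k=0$. The choice of $t_k$ was left open in [20].

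**Corollary 4.1** *Under Assumption 2.1, every infinite run with (4.1) and $t_k\to0$ has property (a).*

*Proof.* Suppose that (b) holds. Let $G$ be a Lipschitz constant of $f$ on an open ball containing all iterates. Then $\theta_k\le12G\|s_k\|=12G\alpha_ka_k\|u_k\|$, so $\eta_k\le12Gt_k\|u_k\|\to0$. Hence $\bar q=0$, and (1.6) contradicts the nonstationarity of $\bar x$. $\square$

Section 5 shows that this conclusion can fail if $t_k$ stays away from zero.

We next give a choice for which the lower limit in (a) becomes a limit. Fix $\mu>0$ and let

$$\tau_{k+1}=d_k^T(y_k+\mu s_k). \tag{4.2}$$

The shifted vector $y_k+\mu s_k$ comes from the modified secant condition of Li and Fukushima [13]. Zhang [22] used a shift of this kind in the DY formula for smooth problems. For (4.2) we have $\eta_k=\mu\|s_k\|\|u_k\|$, and this leads to a bound on $u_k$ in terms of the current point alone.

**Lemma 4.2** *Under Assumption 2.1, let $\tau_{k+1}\ge d_k^T(y_k+\mu s_k)$ for all $k$. Then, whenever $\gamma_r(x_k)>0$,*

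$$\|u_k\|\le\frac2{\gamma_r(x_k)}+\frac1{\mu r}. \tag{4.3}$$

*Proof.* Let $i$ be the largest index with $0\le i<k$ and $\ell(i,k)>r$, and let $i=-1$ if there is none. Then $g_j\in\partial_rf(x_k)$ for $i<j\le k$. We apply Lemma 3.1 with the vector $w$ given by (F1), for which $\|w\|\le1/\gamma_r(x_k)$. It suffices to prove $E_k\le1/(\mu r)$.

We may assume $E_k>0$. Then $E_j>0$ for $i\le j\le k$, and $i\ge0$ because $E_{-1}=0$. Since $\eta_j\ge\mu\|s_j\|\|u_j\|\ge\mu\|s_j\|E_j$, we have

$$\frac1{E_{j+1}}\ge\frac{1+\eta_j}{E_j}\ge\frac1{E_j}+\mu\|s_j\|\qquad(i\le j<k).$$

Summation gives $1/E_k\ge\mu\,\ell(i,k)>\mu r$. $\square$

**Theorem 4.3** *Under Assumption 2.1, consider an infinite run of Algorithm 2.1 with (4.2).*

(1) *For every $r>0$, $\lim_{k\to\infty}\gamma_r(x_k)=0$. Every accumulation point of $\{x_k\}$ is stationary.*

(2) *Suppose that $\|g_k\|\le M$ for all $k$. Let $r,\varepsilon>0$ and $\kappa=\mu r/\varepsilon$. Then the number of all indices $k$ with $\gamma_r(x_k)\ge\varepsilon$ is at most*

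$$\Bigl[\Bigl(4+\frac2\kappa\Bigr)^2+2\kappa+3\Bigr]\frac{M^2}{(1-\sigma^2)\varepsilon^2}\Bigl(1+\frac{4(1+1/\kappa)\Delta}{\delta r\varepsilon}\Bigr). \tag{4.4}$$

*For $\mu=\varepsilon/r$, this bound equals $\dfrac{41M^2}{(1-\sigma^2)\varepsilon^2}\Bigl(1+\dfrac{8\Delta}{\delta r\varepsilon}\Bigr)$.*

*Proof.* Fix $r,\varepsilon>0$, let $\kappa=\mu r/\varepsilon$, and form the $(r/2)$-blocks starting from $k_0=0$. Call a block *bad* if it contains an index $k$ with $\gamma_r(x_k)\ge\varepsilon$. For each $j$ in such a block, $\partial_{r/2}f(x_j)\subset\partial_rf(x_k)$. Hence Lemma 4.2 gives

$$\|u_j\|\le C:=\frac2\varepsilon+\frac2{\mu r}=\frac{2(1+1/\kappa)}\varepsilon .$$

By (3.3), each complete bad block lowers $f$ by at least $\delta r/(2C)$. There is at most one final block. The number of bad blocks is therefore at most

$$1+\frac{2C\Delta}{\delta r}=1+\frac{4(1+1/\kappa)\Delta}{\delta r\varepsilon}. \tag{4.5}$$

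Next let $i,\dots,i+m-1$ be consecutive indices in a bad block. All subgradients of this block belong to $\partial_rf(x_k)$, so (F1) supplies one vector $w$ for all of them. Their norms have a finite bound $M_B\ge\varepsilon$, because the iterates of the block lie in a ball. Also,

$$\sum_{j=i}^{i+m-2}q_j\le\frac12\sum_{j=i}^{i+m-2}\eta_j\le\frac{\mu C}2\cdot\frac r2=\frac{1+\kappa}2 .$$

We sum (3.1) over $j=i,\dots,i+m-2$, using $\|u_i-z\|\le C+2/\varepsilon$ and $(1+\sigma)^2\le4$. This gives

$$(m-1)\frac{1-\sigma^2}{M_B^2}\le\frac{(4+2/\kappa)^2+2(1+\kappa)}{\varepsilon^2}. \tag{4.6}$$

Thus every bad block is finite, and $\gamma_r(x_k)\ge\varepsilon$ holds for only finitely many $k$. This proves the limit in (1), and (F2) gives the assertion about accumulation points.

For (2), take $M_B=M$. Since $M\ge\varepsilon$ whenever a bad block exists, (4.6) bounds the size of each bad block by the product of the first two factors in (4.4). Multiplying by (4.5) proves (4.4). $\square$

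The proof of (2) applies equally to a run that stops, because the block containing its last index is not bad.

For $\mu=\varepsilon/r$, the bound has the same order as those in [10, 21], but it counts every nonstationary iterate of the run and not only those before the first success. The method does not use $M$ or $\Delta$, and one value of $\mu$ serves all pairs $(r,\varepsilon)$ with $\varepsilon/r=\mu$. The bound counts line searches. It does not count function evaluations, for which deterministic methods admit no dimension-free bound on general Lipschitz functions [9].

In the smooth case, Lemma 4.2 becomes an angle condition.

**Corollary 4.4** *In addition to Assumption 2.1, let $f$ be continuously differentiable near $\mathcal L$, and let $\nabla f$ be Lipschitz on $\mathcal L$ with constant $L>0$. If $\tau_{k+1}\ge d_k^T(y_k+\mu s_k)$ for all $k$, then*

$$-g_k^Td_k\ge\frac{\|g_k\|\|d_k\|}{4+2L/\mu},\qquad\sum_k\|g_k\|^2\le\frac{(4+2L/\mu)^2L\Delta}{\delta(1-\sigma)}.$$

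*In particular, $\|g_k\|\to0$.*

*Proof.* For $r=\|g_k\|/(2L)$ we have $\gamma_r(x_k)\ge\|g_k\|/2$. So (4.3) gives $\|u_k\|\|g_k\|\le4+2L/\mu$, which is the first inequality. By (2.3),

$$1-\sigma\le(g_k-g_{k+1})^Tu_k\le L\|s_k\|\|u_k\| .$$

Hence (2.4) gives $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)/(L\|u_k\|^2)$. Summing over $k$ proves the second inequality. $\square$

## 5. Examples Showing Sharpness

All our examples use the convex function

$$f_c(\xi,\zeta)=c|\xi|+|\zeta|,\qquad c>0,$$

on $\mathbf R^2$. Asl and Overton [2] studied the failure of the gradient method with Wolfe steps on a similar function. At a point $\bar x=(\bar\xi,0)$ with $\bar\xi>0$, we have $\partial f_c(\bar x)=\{c\}\times[-1,1]$, and therefore

$$\gamma(\bar x)=c,\qquad M(\bar x)^2-\gamma(\bar x)^2=1. \tag{5.1}$$

We call a run on $f_c$ *jammed* if its step sizes are positive, $f_c$ is differentiable at all its iterates, and it converges to such a point.

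**Theorem 5.1** *Let $0<\delta<\sigma<1$ be arbitrary.*

(1) *For every $q\in(0,1)$ and $c^2=q(1+\sigma)/(1-\sigma)$, there is a jammed run with $q_k=q$ for all $k\ge1$. Its limit satisfies (1.6) with equality.*

(2) *For every sequence $\{q_k\}\subset[0,1)$ with $\bar q>0$, there are $c>0$ and a jammed run with these values of $q_k$.*

(3) *For every sequence with $t_k\ge t>0$, there are $c>0$ and a jammed run of the method (4.1).*

*Proof.* We begin with a construction common to all three parts. Let $\nu=(1-c^2)/(1+c^2)$ and

$$l_0=-\nu,\qquad l_{k+1}=\rho_k(1+\nu l_k)-\nu. \tag{5.2}$$

We claim that a jammed run with the values $\rho_k$ exists if $l_k\le\sigma$ for all $k$. In that case $l_k>-1$ by induction, since $|\nu|<1$.

Put $\omega=(1-\delta)/6$ and $x_0=\bigl(1+3/(c(1-\sigma)),\,1\bigr)$. We show inductively that the steps can be chosen so that

$$x_k=(\xi_k,(-\omega)^k),\quad\xi_k\ge1,\qquad g_k=(c,(-1)^k),\qquad u_k=\Bigl(\frac{1+l_k}{2c},\ (-1)^k\frac{1-l_k}2\Bigr). \tag{5.3}$$

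This holds for $k=0$, because $u_0=g_0/\|g_0\|^2$. Given (5.3), choose $\alpha_k$ so that

$$p_k:=\alpha_ka_k=\frac{2(1+\omega)\omega^k}{1-l_k}.$$

Then $s_k=-p_ku_k$, so the second coordinate of $x_{k+1}$ is $(-\omega)^{k+1}$. The first coordinate decreases by at most $p_k/c$. Since

$$\sum_{j\le k}p_j\le\frac{2(1+\omega)}{(1-\sigma)(1-\omega)}\le\frac3{1-\sigma},$$

we have $\xi_{k+1}\ge1$, and $g_{k+1}$ is as stated.

Now $g_{k+1}^Tu_k=l_k\le\sigma$, which is (1.4). As $p_k\ge\omega^k$, we also have

$$f_c(x_k)-f_c(x_{k+1})=p_k-2\omega^{k+1}\ge(1-2\omega)p_k=\frac{2+\delta}3\,p_k, \tag{5.4}$$

which implies (1.3).

Finally, (2.3) gives $\lambda_{k+1}=(1-\rho_kl_k)/(1+c^2)$. The first coordinate of $2cu_{k+1}$ is therefore

$$\rho_k(1+l_k)+\frac{2c^2}{1+c^2}(1-\rho_kl_k)=1+l_{k+1}. \tag{5.5}$$

The second coordinate of $u_{k+1}$ is determined by $g_{k+1}^Tu_{k+1}=1$. This proves (5.3) and the claim. The $k$th step uses only $l_0,\dots,l_k$, so $\rho_k$ may be chosen after that step.

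(1) Let $\rho=(1-q)/(1+q)$. For the given $c$ we have $\nu=(\rho-\sigma)/(1-\rho\sigma)$. Hence $\sigma$ is a fixed point of $l\mapsto\rho(1+\nu l)-\nu$. Moreover $\sigma+\nu=\rho(1-\sigma^2)/(1-\rho\sigma)>0$, so $l_0<\sigma$.

If $\nu\ge0$, take $\rho_k=\rho$ for all $k$. Then $l_k-\sigma=(\rho\nu)^k(l_0-\sigma)\le0$.

If $\nu<0$, take $\rho_0=(\sigma+\nu)/(1-\nu^2)$, which lies in $(0,1)$ because $\sigma+\nu<1+\nu<1-\nu^2$. Take $\rho_k=\rho$ for $k\ge1$. Then $l_k=\sigma$ for all $k\ge1$.

In both cases $\bar q=q$, and (5.1) gives equality in (1.6).

(2) As long as $|l_k|<1$, (5.2) and (5.5) give

$$1+l_0\le4c^2,\qquad1+l_{k+1}\le\rho_k(1+l_k)+4c^2. \tag{5.6}$$

Since $\bar q>0$, there are $m$ and $b>0$ such that any $m$ consecutive values $q_j$ with large indices have sum at least $b$. After enlarging $m$, this holds for all indices. As $\rho_j\le\exp(-q_j)$, we obtain

$$\sum_{i=0}^k\prod_{j=i}^{k-1}\rho_j\le S:=\frac m{1-\exp(-b)}\qquad\text{for all }k .$$

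Choose $c$ with $4c^2S\le1$. Induction with (5.6) gives $1+l_k\le4c^2S$, so $l_k\le0<\sigma$ for all $k$.

(3) Let $S=1+1/t$ and choose $c$ with $4c^2S\le1$. Then $1+l_0\le4c^2S$. Suppose that $1+l_k\le4c^2S$, so that $l_k\le0$. By (5.4),

$$\theta_k=6(f_c(x_k)-f_c(x_{k+1}))-3p_k(1+l_k)\ge4p_k-3p_k=p_k .$$

Hence $\eta_k=t_k\theta_k/p_k\ge t$. Now (5.6) gives $1+l_{k+1}\le4c^2\bigl(S/(1+t)+1\bigr)=4c^2S$, which closes the induction. $\square$

Corollary 3.4(2) and Theorem 5.1(2) together give the following characterization.

**Corollary 5.2** *Fix $0<\delta<\sigma<1$ and a sequence $\{q_k\}\subset[0,1)$, and let $\tau_{k+1}$ be determined from $q_k$ by (2.1). The following statements are equivalent.*

(i) *$\bar q=0$.*

(ii) *For every $n$ and every $f$ satisfying Assumption 2.1, each bounded infinite run of Algorithm 2.1 has a stationary accumulation point.*

## 6. Conclusion

The convergence theorem of Yabe and Sakaiwa is the smooth case of a theorem for all locally Lipschitz functions that are bounded below. In the general case, the possible loss of stationarity is governed by inequality (1.6), whose constant cannot be reduced. For a prescribed excess, the loss is excluded exactly when $\bar q=0$. The method (4.1) retains its global convergence on nonsmooth functions if $t_k\to0$, and can lose it for any fixed $t_k=t>0$. With the choice (4.2), every accumulation point is stationary, and the bound (4.4) holds when the subgradients are bounded.

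We have not treated negative values of $\beta_{k+1}$, and we make no claim about numerical performance. Unlike (4.1), the choice (4.2) does not reduce to the linear conjugate gradient method on quadratic functions. It would be useful to find a rule that has this property together with the conclusions of Theorem 4.3.
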